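# A Short Convergence Proof for the Derivative-Free RMIL Method for Convex Constrained Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Ibrahim, Isa, Usman, Abubakar and Abubakar (Thai J. Math. 18 (2020), 212–232) proved that their derivative-free RMIL projection method satisfies $\liminf_{k\to\infty}\|F(x_k)\|=0$ when $F:\mathbb R^n\to\mathbb R^n$ is monotone and Lipschitz continuous and has a zero in the closed convex constraint set. We give a short, self-contained proof in which Lipschitz continuity is weakened to continuity. If the residuals stayed away from zero, one fixed trial step would pass the line search at every iteration, and the squared distance to a solution would fall by a fixed amount each time. Convergence of the whole sequence follows. Under Lipschitz continuity and a local error bound, the same estimates give Q-linear convergence of the distance to the solution set.

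**MSC:** 47H05; 47J25; 65H10; 65K15

**Keywords:** Monotone equations, Projection method, Conjugate gradient method, Global convergence

## 1. Introduction

Large systems of monotone equations occur in equilibrium models and in signal recovery, where forming a Jacobian is often too expensive. Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, so that

$$(F(x)-F(y))^T(x-y)\ge 0,\qquad \forall x,y\in\mathbb R^n. \tag{1.1}$$

We consider the problem

$$F(x)=0,\qquad x\in C, \tag{1.2}$$

and write $C^*$ for its solution set.

Many matrix-free methods for (1.2) combine a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [1]; see [2, 3, 4] for examples and [5, 6] for general frameworks. Ibrahim et al. [7] built such a method on the RMIL coefficient of Rivaie et al. [8]. Their main result, [7, Theorem 3.4], is that $\liminf_{k\to\infty}\|F(x_k)\|=0$ when $F$ is also Lipschitz continuous and $C^*\neq\emptyset$.

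The closest proofs known to us follow two routes. Both first sum a Fejér inequality to obtain $t_k\|d_k\|\to0$, where $d_k$ is the direction and $t_k$ the step size. Both then contradict this limit by examining the last step *rejected* by the line search.

- In [7], the rejected step and the Lipschitz constant give a lower bound for $t_k$. A separate monotonicity argument is used to bound the trial points.
- In Jin, Wang and Deng [6, Lemma 4.2 and Theorem 4.1] and in Hamiss, Alshahrani and Syed [9, Lemma 9 and Theorem 1], which treat related methods, one deduces $t_k\to0$, extracts convergent subsequences of iterates and directions, and passes to the limit in the rejected inequality. No Lipschitz constant is needed in this step, but the directions must be known to be bounded. The framework of [6] assumes $\|d_k\|\le M\|F(x_k)\|$.

Our proof of the main result of [7] omits both common stages. It does not establish $t_k\|d_k\|\to0$, and it never examines a rejected step. It also uses no subsequence, no Lipschitz constant and no bound of the form $\|d_k\|\le M\|F(x_k)\|$. What remains is the Fejér inequality and one application of uniform continuity. The hypotheses are that $F$ is continuous and monotone and that $C^*\ne\emptyset$.

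The individual tools are not new. The Fejér inequality goes back to [1]. The descent estimate, and the idea of bounding $d_k$ under the contradiction hypothesis, are in [7]; we replace the Lipschitz estimate used there by the triangle inequality. Controlling a backtracking search by uniform continuity is a familiar device, used for instance by Johnstone and Eckstein [10]. Our contribution is the shorter argument assembled from these tools.

Section 2 recalls the algorithm. Section 3 proves global convergence and then, under Lipschitz continuity and a local error bound, the linear rate. Section 4 concludes. The algorithm is unchanged, so we refer to [7] for numerical experiments.

## 2. Algorithm

Let $\|\cdot\|$ be the Euclidean norm, and put $F_k=F(x_k)$ and $y_{k-1}=F_k-F_{k-1}$. For a constant $c>0$, the search direction of [7] is

$$d_0=-F_0,\qquad d_k=-(c+p_k)F_k+\beta_kd_{k-1}\quad(k\ge1), \tag{2.1}$$

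where

$$p_k=\frac{\|y_{k-1}\|}{\|d_{k-1}\|},\qquad \beta_k=\frac{F_k^Ty_{k-1}}{\|d_{k-1}\|^2}. \tag{2.2}$$

The only property of the Euclidean projection $P_C$ onto $C$ that we need is the standard inequality

$$\|P_C(x)-y\|\le\|x-y\|,\qquad \forall x\in\mathbb R^n,\ y\in C. \tag{2.3}$$

**Assumption 2.1.** The mapping $F$ is continuous and monotone on $\mathbb R^n$, and $C^*\ne\emptyset$.

The condition $C^*\neq\emptyset$ is implicit in [7] and cannot be dropped: for $F(x)=x$ and $C=[1,\infty)$, every feasible point has residual at least $1$. The next two assumptions are used only for the rate in Theorem 3.4.

**Assumption 2.2.** There is $L>0$ with $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

**Assumption 2.3.** For each $x^*\in C^*$ there is $\gamma>0$ such that $\gamma\operatorname{dist}(x,C^*)\le\|F(x)\|$ for all $x\in C$ sufficiently close to $x^*$.

**Algorithm 2.4** (Ibrahim et al. [7]). Choose $x_0\in\mathbb R^n$, $Tol\ge0$, $\varpi\in(0,2)$, $\rho\in(0,1)$ and $c,\kappa,\sigma>0$. Call the numbers $\kappa\rho^i$, $i=0,1,2,\dots$, the *trial steps*. For $k=0,1,2,\dots$, do the following.

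**Step 0.** Stop if $\|F_k\|\le Tol$. Otherwise compute $d_k$ from (2.1).

**Step 1.** Let $t_k$ be the largest trial step $t$ with $\varphi(x_k,d_k,t)\ge0$, where

$$\varphi(x,d,t)=-F(x+td)^Td-\sigma t\|d\|^2, \tag{2.4}$$

and put $z_k=x_k+t_kd_k$.

**Step 2.** Put

$$x_{k+1}=P_C\big[x_k-\varpi\xi_kF(z_k)\big],\qquad \xi_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}. \tag{2.5}$$

The version in [7] also stops if $z_k\in C$ and $F(z_k)=0$. By (2.7) below, this never happens.

**Lemma 2.5.** *Let $F$ be continuous. Then Algorithm 2.4 is well defined, and at every iteration $k\ge1$ at which it does not stop,*

$$\varphi(x_k,d_k,0)=-F_k^Td_k\ge c\|F_k\|^2,\qquad c\|F_k\|\le\|d_k\|\le(c+2p_k)\|F_k\|. \tag{2.6}$$

*Proof.* Let $k\geq1$ and $d_{k-1}\ne0$. The Cauchy–Schwarz inequality gives $\|\beta_kd_{k-1}\|\le p_k\|F_k\|$. With (2.1), this yields the first inequality in (2.6) and the upper bound for $\|d_k\|$. The lower bound follows from the first inequality by Cauchy–Schwarz.

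Since $d_0=-F_0$, induction gives $d_k\ne0$ and $\varphi(x_k,d_k,0)>0$ for all $k\ge0$ before termination. By continuity, every small enough trial step passes the test, so $t_k$ exists. Multiplying the test by $t_k$ gives

$$F(z_k)^T(x_k-z_k)\ge\sigma t_k^2\|d_k\|^2>0. \tag{2.7}$$

Hence $F(z_k)\ne0$, and (2.5) is defined. ∎

## 3. Convergence Analysis

Throughout this section $\{x_k\}$ is an infinite sequence generated by Algorithm 2.4. In particular, $F_k\neq0$ for all $k$. We measure the progress of iteration $k$ by $s_k=\xi_k\|F(z_k)\|$, the distance from $x_k$ to the hyperplane through $z_k$ with normal $F(z_k)$. By (2.7),

$$s_k\ge\frac{\sigma t_k^2\|d_k\|^2}{\|F(z_k)\|}. \tag{3.1}$$

**Lemma 3.1.** *Under Assumption 2.1, for every $x^*\in C^*$ and $k\ge0$,*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\varpi(2-\varpi)s_k^2. \tag{3.2}$$

*Proof.* By (1.1), $F(z_k)^T(z_k-x^*)\ge0$. Since $\xi_k>0$, it follows that

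$$\xi_kF(z_k)^T(x_k-x^*)\ge\xi_kF(z_k)^T(x_k-z_k)=s_k^2.$$

Therefore, by (2.3),

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*-\varpi\xi_kF(z_k)\|^2\le\|x_k-x^*\|^2-2\varpi s_k^2+\varpi^2s_k^2.\qquad ∎$$

The following theorem contains [7, Theorem 3.4].

**Theorem 3.2.** *Under Assumption 2.1,*

$$\liminf_{k\to\infty}\|F_k\|=0.$$

*Proof.* Suppose not. Then $r=\inf_k\|F_k\|>0$. By (3.2), $\{x_k\}$ is bounded, so $R=\sup_k\|F_k\|<\infty$. By (2.6), $\|d_k\|\ge cr$ for $k\ge1$. Hence $p_k\le 2R/(cr)$ for $k\ge2$, and (2.6) shows that $\{d_k\}$ is bounded.

The triples $(x_k,d_k,t)$ with $0\le t\le\kappa$ thus lie in a compact set, on which $\varphi$ is uniformly continuous. Since $\varphi(x_k,d_k,0)\ge cr^2$ for all $k\ge1$, there is a single trial step $\tau$ with $\varphi(x_k,d_k,\tau)\ge0$ for all $k\ge1$. Hence $t_k\ge\tau$.

The points $z_k=x_k+t_kd_k$ are bounded, so $K=\sup_k\|F(z_k)\|<\infty$, and (3.1) gives

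$$s_k\ge\frac{\sigma(\tau cr)^2}{K}>0,\qquad \forall k\ge1.$$

By (3.2), the nonnegative quantity $\|x_k-x^*\|^2$ falls by at least a fixed positive amount at each of these iterations. This is impossible. ∎

This completes the proof of the main result. In particular, under Assumption 2.1 the algorithm stops after finitely many iterations whenever $Tol>0$. The usual Fejér argument strengthens the conclusion.

**Corollary 3.3.** *Under Assumption 2.1, $\{x_k\}$ converges to a point of $C^*$, and $\|F_k\|\to0$.*

*Proof.* The sequence is bounded and lies in $C$ for $k\ge1$. By Theorem 3.2 and continuity, it has a cluster point $\bar x\in C^*$. By (3.2), $\|x_k-\bar x\|$ is nonincreasing, so $x_k\to\bar x$ and $F_k\to F(\bar x)=0$. ∎

We finally recover the rate in [7, Theorem 3.5]. With a Lipschitz constant, the fixed trial step can be found explicitly, with no contradiction hypothesis. Estimates of this kind are standard; compare [6, Lemma 4.3 and Theorem 4.2] and [9, Lemma 8].

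**Theorem 3.4.** *Under Assumptions 2.1 and 2.2, there is $a>0$ such that*

$$\operatorname{dist}(x_{k+1},C^*)^2\le\operatorname{dist}(x_k,C^*)^2-a\|F_k\|^2,\qquad\forall k\ge2. \tag{3.3}$$

*If Assumption 2.3 also holds, then $\operatorname{dist}(x_k,C^*)$ converges to zero Q-linearly.*

*Proof.* For $k\ge1$ we have $x_k\in C$, so (2.3) and Cauchy–Schwarz give

$$\|x_{k+1}-x_k\|\le\varpi s_k\le\varpi\|x_k-z_k\|\le2\kappa\|d_k\|.$$

Now let $k\ge2$. Then $p_k\le2\kappa L$, and (2.6) gives $\|d_k\|\le M\|F_k\|$ with $M=c+4\kappa L$. Consequently, for $t\ge0$,

$$\varphi(x_k,d_k,t)\ge-F_k^Td_k-(L+\sigma)t\|d_k\|^2\ge\big(c-(L+\sigma)M^2t\big)\|F_k\|^2 .$$

Fix a trial step $\tau\le c/((L+\sigma)M^2)$. It passes the test, so $t_k\ge\tau$. Also,

$$\|F(z_k)\|\le\|F_k\|+Lt_k\|d_k\|\le(1+\kappa LM)\|F_k\|.$$

By (3.1) and (2.6),

$$s_k\ge b\|F_k\|,\qquad b=\frac{\sigma\tau^2c^2}{1+\kappa LM}.$$

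Taking $x^*$ in (3.2) to be a point of the closed set $C^*$ nearest to $x_k$ proves (3.3) with $a=\varpi(2-\varpi)b^2$.

If Assumption 2.3 holds, apply it at the limit $\bar x$ of Corollary 3.3. For all large $k$, (3.3) then gives

$$\operatorname{dist}(x_{k+1},C^*)^2\le(1-a\gamma^2)\operatorname{dist}(x_k,C^*)^2.\qquad ∎$$

**Remark 3.5.** The error bound in [7] is written as $\gamma\operatorname{dist}(x,C^*)\le\|F(x)\|^2$ with $\gamma$ nonnegative. We read this as $\gamma>0$, since $\gamma=0$ imposes no condition. It then implies Assumption 2.3, because $\|F(x)\|\le1$ near a solution.

## 4. Conclusion

For a continuous monotone mapping with a zero in $C$, global convergence of the derivative-free RMIL method reduces to one observation: while the residual is bounded away from zero, a single trial step passes every line search, and so each iteration makes a fixed amount of progress. The result therefore also covers monotone mappings that are not Lipschitz continuous, such as $f_i(x)=e^{x_i}-1$ with $C=\mathbb R^n_+$. Lipschitz continuity and the local error bound are used only for the linear rate.
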